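# NOISY PATH INTEGRATION AND THE ORIGIN OF IRREP SELECTIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Irrep selectivity was recently proposed as a generalization of gridness. It scores a neuron by the entropy of its tuning over the irreducible representations (irreps) of a navigation group. We ask whether a path-integrating circuit has any reason to score well, and show that noise supplies one. For every finite group, every rectifying activation and arbitrary weights, we prove a sharp uncertainty principle: under uniformly sampled movements, the variance of a tuning curve times its spectral spread is at most the neuron's peak rate times its mean rate. Consequently, a noisy neuron with irrep entropy $E$ is worth at most $e^{-E}$ neurons. For planar navigation, every circuit of near-minimal width must contain a constant fraction of neurons with near-maximal selectivity, while unselective circuits need quadratically many neurons. For any group, the minimal width at fixed noise, accuracy and horizon is $\Theta(\sum_\rho n_\rho^3)$, where $n_\rho$ are the dimensions of the tracked irreps. Lastly, a tuning curve of spectral spread $D$ explains at most a fraction $O(\log D/D)$ of a neuron's variance, and the logarithm is necessary.

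## 1 INTRODUCTION

Neurons are unreliable, and a circuit that tracks position must pool many of them. How many it needs depends on how strongly each one is tuned to position.

In a path integrator, that tuning has to be manufactured. No neuron is told the current position. It receives one current describing the past and another describing the latest movement, adds them, and applies a nonlinearity. Anonymous (2026) models this computation as *sequential group composition* (SGC) and solves it with a recurrent neural network (RNN) built from irreps. That work also introduces *irrep selectivity*, an entropy score for detecting such structure in recordings.

The score is motivated by one construction. It is natural to ask whether it says anything about other solutions: *can an unselective neuron be as useful for path integration as a selective one?* When the circuit must handle all movements, as in SGC, it cannot, and the entropy in the score bounds the loss. Our contributions are as follows.

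1. We prove two sharp uncertainty principles relating tuning strength to irrep entropy, valid for arbitrary weights (Section 3).
2. We deduce that efficient noisy circuits must be irrep selective (Section 4).
3. We determine the minimal noisy width up to constants for every finite group. The bounds of Anonymous (2026) are $\Omega(\sum n_\rho^2)$ and $O(\sum n_\rho^3)$ without noise. With noise, the cube is correct (Section 4).
4. We show that movements of limited length still force selectivity, at a frequency resolution set by that length (Section 5).

## 2 Sequential Group Composition with Noisy Neurons

Let $G$ be a finite group. The initial state $g_0$ and the movements $g_1,g_2,\dots$ are independent and, except in Section 5, uniform on $G$. The current state is $c_t=g_0\cdots g_t$. Throughout, $C$ denotes an absolute constant whose value may change.

**The circuit.** We add noise to the RNN of Anonymous (2026). Its $H$ neurons have rates $f^{(t)}$ and emit activities $h^{(t)}$:

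$$f^{(t)}=\sigma\big(W_{\rm mix}h^{(t-1)}+W_{\rm drive}\,x_{\rm ego}(g_t)\big),\qquad h^{(t)}=f^{(t)}+\xi^{(t)}. \tag{1}$$

At $t=1$ the recurrent term is replaced by $W_{\rm in}x_{\rm allo}(g_0)$. Here $x_{\rm allo}$ and $x_{\rm ego}$ are population codes for states and movements. Given the past and $g_t$, the noises $\xi_i^{(t)}$ are centered and uncorrelated. Each movement is independent of everything before it.

We call $\sigma$ a *rectifier* if it is nonnegative, nondecreasing and convex. Examples include ReLU, squared ReLU, softplus and the exponential. Our bounds on tuning use only that each rate has the form

$$f=\sigma\big(U+v(g_t)\big),\qquad (U,c_{t-1})\text{ independent of }g_t. \tag{2}$$

They therefore allow biases, arbitrary input codes and arbitrary processing of the past.

**Tuning and selectivity.** Fix $t\ge1$. A neuron's tuning curve is $r(g)=\mathbb E[f\mid c_t=g]$. For a function $\phi$ on $G$ and a unitary irrep $\rho$ of dimension $n_\rho$, put

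$$\widehat\phi[\rho]=\mathbb E_g\,\phi(g)\rho(g)^\dagger,\qquad P_\rho(\phi)=n_\rho\|\widehat\phi[\rho]\|_F^2 .$$

Equivalently, $P_\rho(\phi)=\mathbb E|\phi_\rho|^2$, where $\phi_\rho$ is the projection of $\phi$ onto the span of the entries of $\rho$.

Fix any set $\mathcal S$ of nontrivial irreps. The tuning variance on $\mathcal S$ is $V=\sum_{\rho\in\mathcal S}P_\rho(r)$. When $V>0$, put $p_\rho=P_\rho(r)/V$. Irrep selectivity is $\mathrm{IS}=\log|\mathcal S|-\mathrm{Ent}(p)$, where $\mathrm{Ent}$ is Shannon entropy. We define the *spectral spread*

$$D=\exp\sum_{\rho\in\mathcal S}p_\rho\log\frac{n_\rho}{p_\rho}.$$

If all irreps in $\mathcal S$ have dimension $d$, then $D=d\,|\mathcal S|\,e^{-\mathrm{IS}}$.

**Signal-to-noise ratio.** Let $\bar f=\mathbb Ef$, let $f_{\max}=\operatorname{ess\,sup}f$, and let $\nu^2=\mathbb E\xi^2$. We measure a neuron's activity and its signal-to-noise ratio by

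$$A=\min\Big\{f_{\max}\bar f,\ \tfrac{27}{16}\,(\mathbb Ef^4)^{1/2}\Big\},\qquad \Lambda=A/\nu^2 .$$

For Poisson spiking, $\nu^2=\bar f$, so $\Lambda$ is at most the peak expected spike count per step. The second term in $A$ accommodates unbounded rates.

## 3 An Uncertainty Principle for Single Neurons

Two ideas limit the tuning that a neuron can manufacture.

**1. Rectifiers are mixtures of AND gates.** The identity

$$(u+v)_+=\int_{\mathbb R}\mathbf 1[u>a]\,\mathbf 1[v>-a]\,da \tag{3}$$

writes a ReLU as a positive mixture of conjunctions, each pairing a condition on the past with a condition on the movement. Convexity extends this to every rectifier. The total weight of the mixture is the peak rate.

**2. Irreps compete within an AND gate.** The tuning curve of a conjunction is a convolution, so its Fourier coefficients are products. Spreading the two conditions over many modes weakens both factors of every product.

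**Theorem 3.1.** *For every finite group, every rectifier and every neuron of the form (2),*

$$\sum_{\rho}\sqrt{n_\rho P_\rho(r)}\ \le\ \sqrt A\ \le\ \sqrt{f_{\max}\bar f}, \tag{4}$$

*where the sum runs over all irreps. Consequently, for every $\mathcal S$,*

$$V\cdot D\ \le\ \Big(\sqrt{f_{\max}\bar f}-\bar f\Big)^2\ \le\ \frac{f_{\max}^2}{16}. \tag{5}$$

*On the planar navigation group $C_n^2\rtimes C_6$, every proper rotation-invariant sublattice is the firing pattern of a squared-ReLU neuron attaining equality in (4) and in the first inequality of (5), with $\mathcal S$ the set of all nontrivial irreps.*

The proof is in Section A. The extremal neurons range from hexagonal grid cells with closely spaced fields to a place cell with a single field.

One can also ask what fraction $R^2=V/\operatorname{Var}f$ of a neuron's variance its tuning on $\mathcal S$ explains. This requires no bound on the rate, and the answer changes by a logarithm.

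**Theorem 3.2.** *For every finite group, every $\mathcal S$ and every neuron (2) of finite variance,*

$$R^2\le C\,\frac{\log(eD)}{D}\quad\text{if $\sigma$ is a rectifier},\qquad R^2\le C\,\frac{\log^3(eD)}{D}\quad\text{if $\sigma$ is nondecreasing}.$$

*The first bound is attained up to a constant, for arbitrarily large $D$, by squared-ReLU neurons on the Heisenberg groups $C_n^2\rtimes C_n$.*

The proof is in Section B. The neurons that gain the logarithm add the logarithms of two coordinates. They fire under a hyperbola, which contains logarithmically many useful conjunctions at once.

## 4 Explaining Irrep Selectivity in Efficient Circuits

We say that a circuit *tracks $\mathcal S$ with error $\varepsilon\in(0,1)$* at time $t$ if each $\rho\in\mathcal S$ has an affine readout $Y_\rho$ of $h^{(t)}$ satisfying

$$\mathbb E\|Y_\rho-\rho(c_t)\|_F^2\le\varepsilon\, n_\rho .$$

Since $\|\rho(c_t)\|_F^2=n_\rho$, this is a relative error. If the Fourier coefficients of the allocentric code are invertible on $\mathcal S$ and zero elsewhere, then decoding these matrices is linearly equivalent to decoding $x_{\rm allo}(c_t)$.

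Let $q_i$ be the probability vector on $\mathcal S$ proportional to $n_\rho P_\rho(r_i)$, where $r_i$ is the tuning curve of neuron $i$. For irreps of equal dimension, $\mathrm{Ent}(q_i)=\log|\mathcal S|-\mathrm{IS}_i$. Neurons with no power on $\mathcal S$ are omitted from the sum below.

**Theorem 4.1.** *If a circuit of rectifiers with $\nu_i>0$ tracks $\mathcal S$ with error $\varepsilon$ at some time $t\geq 1$, then at that time*

$$\sum_{i}\Lambda_i\,e^{-\mathrm{Ent}(q_i)}\ \ge\ \frac{1-\varepsilon}{\varepsilon}\sum_{\rho\in\mathcal S}n_\rho^3 . \tag{6}$$

*In particular, if every $\Lambda_i\le\Lambda$, then $H\ge H_*:=\frac{1-\varepsilon}{\varepsilon\Lambda}\sum_{\rho\in\mathcal S}n_\rho^3$.*

The circuit of Anonymous (2026) meets this bound after a change of basis and replication of its neurons.

**Theorem 4.2.** *Suppose the entries of $\rho(g)$, for $\rho\in\mathcal S$, are linear functions of $x_{\rm allo}(g)$ and also of $x_{\rm ego}(g)$. For every $\varepsilon,\Lambda,T$, there is a squared-ReLU circuit (1) with independent Gaussian noise that has all $\Lambda_i\le\Lambda$ and tracks $\mathcal S$ with error $\varepsilon$ at all times $t\le T$, with*

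$$H\le\Big(12+\frac{CT}{\varepsilon\Lambda}\Big)\sum_{\rho\in\mathcal S}n_\rho^3 .$$

The hypothesis holds whenever the two reference codes have invertible Fourier coefficients on $\mathcal S$. Section C proves both theorems.

**The cube comes from noise.** For fixed $\varepsilon,\Lambda,T$, the minimal width is $\Theta(\sum n_\rho^3)$, with constants independent of $G$ and $\mathcal S$. This is false without noise. Twelve neurons multiply two complex linear forms, so the algorithm of Strassen (1969) gives exact circuits of width $O(\sum n_\rho^{\log_27})$. Theorem 4.1 shows that every such saving must be repaid in signal-to-noise ratio.

**Planar navigation.** Let $G=C_n^2\rtimes C_6$ and let $\mathcal S$ consist of its $K=n^2/6+O(1)$ six-dimensional irreps.

**Corollary 4.3.** *Consider any circuit as in Theorem 4.1 with all $\Lambda_i\le\Lambda$.*

1. *If $H\le\lambda H_*$, at least a fraction $1/(2\lambda)$ of its neurons have $\mathrm{IS}\ge\log K-\log(2\lambda)$.*
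2. *If every neuron has $\mathrm{IS}\le s$, then $H\ge 216\,\frac{1-\varepsilon}{\varepsilon\Lambda}\,e^{-s}K^2$.*

*Proof.* By (6), $\sum_i e^{\mathrm{IS}_i}/K\ge H_*$, which gives the second claim. Each term is at most $1$, and the terms below $1/(2\lambda)$ total at most $H_*/2$. Hence at least $H_*/2\ge H/(2\lambda)$ terms are at least $1/(2\lambda)$. □

Thus width $O(|G|)$ forces a constant fraction of neurons to come within a constant of the maximal selectivity $\log K$. Bounded selectivity forces width $\Omega(|G|^2)$.

The quadratic order is attained for a single step. Given one-hot inputs, assign to each pair $(g_0,g_1)$ a Poisson neuron that fires at rate $\Lambda$ on that pair only. Each such neuron has $\mathrm{IS}=0$. Readout weights $\rho(g_0g_1)/(1+\Lambda)$ give error $1/(1+\Lambda)$.

## 5 Predictions for Local Movements

Animals take short steps. On $C_n^2\rtimes C_6$, suppose the translation part of each movement is uniform on an $\ell\times\ell$ box, where $\ell\mid n$. The turn is independent of it and may have any distribution.

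Partition the spatial frequencies $C_n^2$ into $\ell^2$ squares $Q$ of side $n/\ell$. Let $P_Q(r)$ be the power of $r$ at spatial frequencies in $Q$, averaged over heading.

**Proposition 5.1.** *Under these movements, every rectifier neuron satisfies $\sum_Q\sqrt{P_Q(r)}\le C\sqrt A$.*

The proof is in Section D. Cauchy–Schwarz alone would lose a factor $\ell$. A neuron whose tuning variance is comparable to $A$ must therefore place most of its power in a bounded number of the $\ell^2$ squares. The step length sets the resolution at which selectivity is forced.

A large repertoire of movements is necessary for any such conclusion. Suppose there are only $M$ equally likely movements. Fix one of them, $j$, and any nonempty set $B$ containing at most half of $G$. The neuron $\mathbf 1[c_{t-1}j\in B]\,\mathbf 1[g_t=j]$ has tuning $\mathbf 1_B/M$, so $\operatorname{Var}r\ge f_{\max}\bar f/(2M)$ whatever the shape of $B$.

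## 6 DISCUSSION

**Relationship to existing results.** The closest work is Anonymous (2026), from which we take the task, the score and the multiplication circuit. It proves irrep alignment for sign-paired neurons of its own construction, and obtains the lower bound $\sum n_\rho^2$ by counting dimensions.

*Optimization-based accounts* derive irrep-aligned weights in polynomial networks from margin maximization (Morwani et al., 2024) or training dynamics (He et al., 2026; Marchetti et al., 2026). Those results describe the solutions selected by a learning rule. Ours constrain every sufficiently narrow noisy solution, for every rectifier.

*Complexity-based accounts* anticipate the cube for algebraic algorithms. Miller (1975) shows that a strong form of numerical stability rules out fast matrix multiplication, and Derksen (2016) computes the nuclear norms of matrix and group-algebra multiplication. Theorem 4.1 does not assume that the circuit is bilinear or polynomial.

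Several of our tools are classical. Identity (3) is of the type used by Hoeffding (1940). The convolution bound (7) underlies mixing in quasirandom groups (Gowers, 2008). The binary splitting in Section B is the Rademacher–Menshov device.

**Limitations and extensions.** *Movements.* Theorems 3.1–4.2 concern uniform movements, and the example in Section 5 shows that the penalty for low selectivity is limited when movements are few. *Readout.* The width bounds concern linear decoding under uncorrelated noise. *Geometry.* Band cells are also irrep selective, so we do not derive hexagonal symmetry. *Remaining gaps.* We do not determine the optimal dependence on $T$, or the correct power of the logarithm for saturating activations.

**Conclusion.** A neuron that combines state and movement additively cannot be both strongly tuned and spectrally diffuse. Noise converts this constraint into a cost in neurons, and irrep selectivity measures that cost.

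## A Neurons as Mixtures of AND Gates

### A.1 Reduction to the unit square

In this subsection the movements may have any law $\mu$. The state $c_{t-1}$ is still uniform.

Breaking ties with independent randomness, write $U$ and $v(g_t)$ as nonincreasing functions of uniform variables $x,y\in(0,1)$, with $(x,c_{t-1})$ independent of $(y,g_t)$. Then $f=F(x,y)$. If $\sigma$ is nondecreasing, $F$ is nonincreasing in each variable.

For $\phi:G\to\mathbb C$, define $\Phi(x,y)=\mathbb E[\overline{\phi(c_t)}\mid x,y]$. Then

$$\langle r,\phi\rangle:=\mathbb E_g\,r(g)\overline{\phi(g)}=\iint F\Phi .$$

Let $\|\phi\|_\mu$ be the norm of the operator $b\mapsto\mathbb E_{h\sim\mu}\,\phi(\,\cdot\,h)b(h)$ from $L^2(\mu)$ to $L^2(G)$. Conditional expectations are contractions, so the kernel $\Phi$ has operator norm at most $\|\phi\|_\mu$.

For uniform $\mu$, the image of $b$ has Fourier coefficients $(\mathbb E_h\,b(h)\rho(h))\,\widehat\phi[\rho]$. Plancherel's theorem gives

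$$\|\phi\|_\mu^2\le\max_\rho\|\widehat\phi[\rho]\|_F^2=\max_\rho P_\rho(\phi)/n_\rho . \tag{7}$$

Call $F$ a *corner mixture* if, for some positive measure $w$ on $(0,1]^2$,

$$F(x,y)=\int\mathbf 1[x<\alpha]\,\mathbf 1[y<\beta]\,dw(\alpha,\beta)\quad\text{almost everywhere.} \tag{8}$$

**Lemma A.1.** *If $\sigma$ is a rectifier, then $F$ is a corner mixture, and $|\langle r,\phi\rangle|\le\sqrt A\,\|\phi\|_\mu$ for every $\phi$.*

*Proof.* A rectifier has the form $\sigma(z)=\sigma(-\infty)+\int(z-s)_+\,d\pi(s)$ with $\pi$ a positive measure. By (3),

$$f=\sigma(-\infty)+\iint\mathbf 1[U>a]\,\mathbf 1[v(g_t)>s-a]\,da\,d\pi(s).$$

Up to null sets, the two events have the forms $\{x<\alpha\}$ and $\{y<\beta\}$. Discard the terms with $\alpha\beta=0$ and place the constant at $(1,1)$. This gives (8). Letting $x,y\to0$ shows that $w$ has total mass $f_{\max}$, and integrating gives $\int\alpha\beta\,dw=\bar f$.

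Each rectangle contributes at most $\sqrt{\alpha\beta}\,\|\phi\|_\mu$ to $|\iint F\Phi|$. It remains to show $\int\sqrt{\alpha\beta}\,dw\le\sqrt A$. Cauchy–Schwarz gives the bound $\sqrt{f_{\max}\bar f}$. Fubini's theorem and Hölder's inequality give

$$\int\sqrt{\alpha\beta}\,dw=\frac14\iint\frac{F(x,y)}{\sqrt{xy}}\le\frac14\|F\|_4\Big(\int_0^1x^{-2/3}dx\Big)^{3/2}=\frac{\sqrt{27}}4\|F\|_4 .\qquad\square$$

### A.2 Proof of Theorem 3.1

Write $P_\rho=P_\rho(r)$ and take $\phi=\sum_{P_\rho>0}\sqrt{n_\rho/P_\rho}\;r_\rho$. Then $P_\rho(\phi)\le n_\rho$, so $\|\phi\|_\mu\le1$ by (7). Also $\langle r,\phi\rangle=\sum_\rho\sqrt{n_\rho P_\rho}$. Lemma A.1 gives (4).

The trivial irrep contributes $\bar f$ to this sum. By Jensen's inequality,

$$\sum_{\rho\in\mathcal S}\sqrt{n_\rho P_\rho}=\sqrt V\sum_{\rho\in\mathcal S}p_\rho\sqrt{n_\rho/p_\rho}\ \ge\ \sqrt{VD}.$$

Together with $\sqrt{ab}-b\le a/4$, this proves (5).

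For equality, let $L\le C_n^2$ be rotation invariant of index $N>1$, and put $B=L\rtimes C_6$. Take

$$f=\big(\mathbf 1_B(c_{t-1})+\mathbf 1_B(g_t)-1\big)_+^2=\mathbf 1_B(c_{t-1})\,\mathbf 1_B(g_t).$$

With one-hot codes, both currents are available in any exact noiseless SGC circuit. We have $f_{\max}=1$, $\bar f=N^{-2}$ and $r=\mathbf 1_B/N$. Hence $\widehat r[\rho]=N^{-2}\Pi_\rho$, where $\Pi_\rho$ projects onto the $B$-fixed vectors.

By Frobenius reciprocity, the rank of $\Pi_\rho$ is the multiplicity of $\rho$ in $L^2(G/B)$. This is at most one, since the restriction of $L^2(G/B)$ to $C_n^2$ is a sum of distinct characters. The irreps that occur therefore have $P_\rho=n_\rho N^{-4}$, and their dimensions sum to $N$. Both ends of (4) equal $1/N$. Finally, $V=(N-1)N^{-4}$ and $D=N-1$, so $VD=(N^{-1}-N^{-2})^2$. □

## B The Variance Explained by a Tuning Curve

### B.1 A kernel estimate

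**Lemma B.1.** *Let $\Phi$ be a kernel on $(0,1)^2$ with operator norm at most $\kappa^{-1/2}$, where $\kappa\ge1$. Suppose all its rows and columns have $L^2$ norm at most $1$. Then*

$$\Big|\iint F\Phi\Big|\le C\,\|F\|_2\sqrt{\log^a(e\kappa)/\kappa},$$

*with $a=1$ if $F$ is a corner mixture, and $a=3$ if $F$ is nonnegative and nonincreasing in $x$.*

*Proof.* Put $L=1+\lceil\log_2\kappa\rceil$ and $\Omega=(2^{-L},1)^2$. The integral of $|\Phi|^2$ outside $\Omega$ is at most $2^{1-L}\le1/\kappa$, so that region contributes at most $\|F\|_2/\sqrt\kappa$. If a kernel $E$ has rank at most $k$ on $\Omega$, its singular value decomposition gives

$$\Big|\iint_\Omega E\Phi\Big|\le\sqrt{k/\kappa}\,\|E\|_2. \tag{9}$$

For $i\geq1$ let $I_i=(2^{-i},2^{1-i}]$, and let $\mathcal D_{i,l}$ be its partition into $2^l$ equal intervals. For $\alpha\in I_i$, binary expansion gives, up to null sets,

$$(0,\alpha)=(0,2^{-i}]\ \sqcup\ \bigsqcup_{l\ge1}J_l(\alpha), \tag{10}$$

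where each $J_l(\alpha)$ is empty or belongs to $\mathcal D_{i,l}$.

*Corner mixtures.* Substitute (10) into both factors of (8), and write

$$F=F'+F''+\sum_{l,l'\ge1}F_{l,l'}.$$

Here $F'$ collects the terms whose $x$-factor is an initial interval $(0,2^{-i}]$. The kernel $F''$ collects the remaining terms whose $y$-factor is an initial interval. The kernel $F_{l,l'}$ mixes the rectangles $J_l(\alpha)\times J_{l'}(\beta)$.

The kernel $F'$ is constant in $x$ on each $I_i$, and $F''$ is constant in $y$ on each $I_j$. Both have rank at most $L$ on $\Omega$ and lie between $0$ and $F$. By (9), each contributes at most $\sqrt{L/\kappa}\,\|F\|_2$.

Put $w_{ij}=w(I_i\times I_j)$. Since $F\ge w_{ij}$ on $I_{i+1}\times I_{j+1}$,

$$\sum_{i,j}2^{-i-j}w_{ij}^2\le4\|F\|_2^2 .$$

On $I_i\times I_j$, the kernel $F_{l,l'}$ is a mixture of rectangles of area $2^{-i-j-l-l'}$ with total weight at most $w_{ij}$. Minkowski's inequality on each block yields $\|F_{l,l'}\|_2\le2\cdot2^{-(l+l')/2}\|F\|_2$. The rank of $F_{l,l'}$ on $\Omega$ is at most $L\,2^{\min(l,l')}$. By (9), it contributes at most

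$$2\cdot2^{-\max(l,l')/2}\sqrt{L/\kappa}\,\|F\|_2 .$$

These bounds are summable over $l,l'$.

*Monotone kernels.* Put $m_i(y)=F(2^{-i},y)$. Since $F(x,\cdot)\ge m_i$ for $x\in I_{i+1}$, we have $\sum_i2^{-i}\|m_i\|_2^2\le2\|F\|_2^2$.

The set $\{x\in I_i:F(x,y)>s\}$ is an initial segment of $I_i$, and is empty for $s\ge m_i(y)$. Split it as in (10) and integrate over $s\geq0$. On $\Omega$ this gives $F=\sum_{l\ge1}F_l$, where

$$F_l=\sum_{i\le L}\sum_{J\in\mathcal D_{i,l}}\mathbf 1_J(x)\,b_J(y),\qquad b_J\ge0,\qquad\sum_{J\in\mathcal D_{i,l}}b_J\le m_i .$$

Thus $F_l$ has rank at most $L2^l$, and $\|F_l\|_2^2\le2^{1-l}\|F\|_2^2$. By (9), each $l\le L$ contributes at most $\sqrt{2L/\kappa}\,\|F\|_2$. Since $\|\Phi\|_2\le1$, the terms with $l>L$ together contribute at most $C2^{-L/2}\|F\|_2$. □

### B.2 Upper bounds in Theorem 3.2

Let $\phi$ have mean zero, $\mathbb E|\phi|^2\le1$ and $\|\phi\|_\mu\le\kappa^{-1/2}$. The state $c_t$ is uniform given $x$, and also uniform given $y$. So $\Phi$ satisfies the hypotheses of Lemma B.1, and its rows and columns have mean zero. These properties survive reflection of either coordinate. We claim that

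$$|\langle r,\phi\rangle|\le C\sqrt{\operatorname{Var}f}\,\sqrt{\log^a(e\kappa)/\kappa}, \tag{11}$$

with $a=1$ for rectifiers and $a=3$ for nondecreasing $\sigma$.

For nondecreasing $\sigma$, apply Lemma B.1 to $(F-\bar f)_+$ and, after reflection, to $(\bar f-F)_+$.

For a rectifier, define $F$ everywhere by (8), and put

$$\widetilde F(x,y)=F(x,y)-F(x,y_0)-F(x_0,y)+F(x_0,y_0).$$

Then $\iint\widetilde F\Phi=\iint F\Phi$. Averaging over $(x_0,y_0)$ shows that some choice has $\|\widetilde F\|_2\le4\sqrt{\operatorname{Var}f}$.

Passing from $F$ to $\widetilde F$ replaces the factor $\mathbf 1[x<\alpha]$ in (8) by $\mathbf 1[x<\alpha]-\mathbf 1[x_0<\alpha]$. This equals $\mathbf 1[x<\alpha]$ if $\alpha\le x_0$, and $-\mathbf 1[x\ge\alpha]$ otherwise. The same holds for $y$. Thus $\widetilde F$ is a signed sum of four disjointly supported corner mixtures, up to reflections. Lemma B.1 gives (11).

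Now draw $\rho$ from $p$ and put $Z=\log(n_\rho/p_\rho)$, so that $\mathbb EZ=\log D$. For $z\ge0$, take

$$\phi=V^{-1/2}\sum_{\rho\in\mathcal S:\ p_\rho/n_\rho\le e^{-z}}r_\rho .$$

By (7), we may use $\kappa=e^z$. Since $\langle r,\phi\rangle=\sqrt V\,\Pr(Z\ge z)$, inequality (11) gives

$$\Pr(Z\ge z)\le CR^{-1}(1+z)^{a/2}e^{-z/2}.$$

If $D\le e$, the theorem follows from $R^2\le1$. Otherwise set $z_0=\log D-1$. Then

$$1=\mathbb EZ-z_0\le\int_{z_0}^\infty\Pr(Z\ge z)\,dz\le CR^{-1}\sqrt{\log^aD/D}.\qquad\square$$

### B.3 The logarithm is attained

Write $\mathrm e(s)=e^{2\pi\mathrm is}$. Let $G=\mathbb Z_n^3$ with product

$$(a,b,c)(a',b',c')=(a+a',\,b+b',\,c+c'+ab').$$

The formula $(\rho(a,b,c)\psi)(j)=\mathrm e((c+bj)/n)\,\psi(j+a)$ defines an $n$-dimensional representation. It is irreducible, since only scalars commute with all modulations and shifts. The function $\phi(a,b,c)=\mathrm e(c/n)=(\rho(a,b,c)\mathbf 1)(0)$ has unit norm and lies in the span of the entries of $\rho$. Take $\mathcal S=\{\rho\}$, so that $D=n$.

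Identify $\mathbb Z_n$ with $\{0,\dots,n-1\}$ and put $N=n/20$. Define

$$u(a,b,c)=\log(N/a)\ \text{ if }a\ge1,\ c\le N,\qquad v(a',b',c')=-\log b'\ \text{ if }b'\ge1,\ c'\le N,$$

and let each function equal $-\log n$ elsewhere. Set $f=(u(c_{t-1})+v(g_t))_+^2$.

Whenever $f>0$, we have $0\le c+c'+ab'\le3N$, so $\operatorname{Re}\phi(c_t)\ge\cos(3\pi/10)>1/2$. Therefore $V\ge|\langle r,\phi\rangle|^2\ge\bar f^2/4$.

For $X\geq 1$, let $\Delta(X)$ count the pairs of positive integers with product at most $X$. Then $|\Delta(X)-X\log X|\le X$. Keeping only the pairs with $ab'\le N/e$ gives

$$\bar f\ge\frac{\Delta(N/e)}{400\,n^2}=\Omega\Big(\frac{\log n}{n}\Big).$$

On the other hand,

$$\mathbb Ef^2\le\frac1{n^2}\int_0^{\log N}4s^3\,\Delta(Ne^{-s})\,ds\le\frac{24N(1+\log N)}{n^2}.$$

Hence $R^2\ge\bar f^2/(4\,\mathbb Ef^2)=\Omega(\log n/n)$. □

## C The Width of a Noisy Circuit

### C.1 Proof of Theorem 4.1

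Fix $\rho\in\mathcal S$, put $d=n_\rho$, and consider one target $\phi=\sqrt d\,\rho[j,k]$. It has mean zero and unit norm. Put

$$a_i=\langle r_i,\phi\rangle,\qquad s_\phi=\sum_i|a_i|^2/\nu_i^2 .$$

Consider an affine readout with complex weights $w_i$. Its noise is orthogonal to its signal error. Projecting the signal error onto $\phi(c_t)$ shows that the mean squared error is at least

$$\Big|1-\sum_iw_ia_i\Big|^2+\sum_i|w_i|^2\nu_i^2\ \ge\ \frac1{1+s_\phi}.$$

The last step is Cauchy–Schwarz applied to $1=(1-\sum w_ia_i)+\sum(w_i\nu_i)(a_i/\nu_i)$.

The average error over the $d^2$ targets is at most $\varepsilon$. By convexity, the average of $s_\phi$ is at least $(1-\varepsilon)/\varepsilon$. The targets form an orthonormal basis for the span of the entries of $\rho$, so

$$\sum_i\frac{P_\rho(r_i)}{\nu_i^2}\ge\frac{1-\varepsilon}{\varepsilon}\,n_\rho^2 . \tag{12}$$

For each neuron, (4) and Jensen's inequality give

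$$A_i\ \ge\ \Big(\sum_{\rho\in\mathcal S}n_\rho P_\rho(r_i)\Big)\Big(\sum_{\rho\in\mathcal S}\sqrt{q_i(\rho)}\Big)^2\ \ge\ e^{\mathrm{Ent}(q_i)}\sum_{\rho\in\mathcal S}n_\rho P_\rho(r_i).$$

Multiplying (12) by $n_\rho$ and summing over $\mathcal S$ now proves (6). □

### C.2 Proof of Theorem 4.2

We build a separate module for each $\rho\in\mathcal S$. Put $d=n_\rho$ and $\omega=e^{\mathrm i\pi/3}$, and fix a unitary matrix $O$ to be chosen below. The module maintains a linear readout $Y_t$, starting from $Y_0=\rho(g_0)$.

**Multiplication.** Following Anonymous (2026), use $12d^3$ neuron types, indexed by $\epsilon_1,\epsilon_2\in\{\pm1\}$, $\delta\in\{0,1,2\}$ and $k_0,k_1,k_2\in[d]$. The rate of a type is

$$f=\Big(\epsilon_1\operatorname{Re}(\omega^{-\delta}a)+\epsilon_1\epsilon_2\operatorname{Re}(\omega^{-\delta}b)\Big)_+^2,$$

where $a=\sqrt d\,(Y_{t-1}O)[k_0,k_2]$ and $b=\sqrt d\,(O^\dagger\rho(g_t))[k_2,k_1]$. The preactivation is linear in the inputs, as (1) requires. We have

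$$\sum_{\epsilon_1,\epsilon_2}\epsilon_2f=\omega^{-2\delta}ab+\omega^{2\delta}\bar a\bar b+a\bar b+\bar ab .$$

Multiplying by $\omega^{2\delta}$ and summing over $\delta$ leaves $3ab$.

Each type will have several copies. Define $Y_t[k_0,k_1]$ by averaging the activities within each type, then summing the $12d$ relevant types with weights $\epsilon_2\omega^{2\delta}/(3d)$. This gives the exact recursion

$$Y_t=Y_{t-1}\,\rho(g_t)+N_t,$$

where $N_t$ is the fresh readout noise.

**Replication.** For type $j$, define

$$m_j=27\Big(\big\|\sqrt d\,(\rho O)[k_0,k_2]\big\|_8^4+\big\|\sqrt d\,(O^\dagger\rho)[k_2,k_1]\big\|_8^4+\sqrt{105}\Big),$$

with norms taken over uniform $G$. Use $\lceil8Tm_j/(3\varepsilon\Lambda)\rceil$ copies, each with independent Gaussian noise of variance $2m_j/\Lambda$. (By homogeneity of the activation, the neurons can be rescaled to share any prescribed noise variance.)

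The averaged noise of each type has variance at most $3\varepsilon/(4T)$. The entries of $N_t$ are therefore independent and centered, with

$$\mathbb E|N_t[k_0,k_1]|^2\le\frac{12d}{9d^2}\cdot\frac{3\varepsilon}{4T}=\frac{\varepsilon}{Td}.$$

**Accuracy.** The recursion gives $Y_t-\rho(c_t)=\sum_{s\le t}N_s\,\rho(g_{s+1}\cdots g_t)$. Condition on the trajectory. For $t\le T$, unitarity shows that each entry of this matrix, and of its product with $O$, is a centered Gaussian with second moment at most $\varepsilon/d$. In particular, $\mathbb E\|Y_t-\rho(c_t)\|_F^2\le\varepsilon d$.

**Signal-to-noise ratio.** Each preactivation $z$ is the sum of a state term, a movement term and a conditionally Gaussian term of variance at most $1$. The last has eighth moment at most $105$. Minkowski's inequality and $(\alpha+\beta+\gamma)^4\le27(\alpha^4+\beta^4+\gamma^4)$ give

$$(\mathbb Ef^4)^{1/2}\le\|z\|_8^4\le m_j .$$

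Hence $A\le2m_j$, and every neuron has signal-to-noise ratio at most $\Lambda$.

**Width.** Choose $O$ from Haar measure. For each fixed $g$, both $\rho(g)O$ and $O^\dagger\rho(g)$ are Haar unitary. An entry $\zeta$ of such a matrix satisfies

$$\mathbb E|\sqrt d\,\zeta|^8=\frac{24\,d^4}{d(d+1)(d+2)(d+3)}\le24 .$$

By Jensen's inequality, $\mathbb E_O\,m_j\le27(2\sqrt{24}+\sqrt{105})<542$. Some $O$ therefore has $\sum_jm_j\le542\cdot12d^3$. For this choice the module has at most $(12+CT/(\varepsilon\Lambda))\,d^3$ neurons. □

## D Local Movements

We use the two-dimensional large sieve (Huxley, 1968). If $a$ is supported on an $N\times N$ box in $\mathbb Z^2$, and the points $z_j\in\mathbb R^2/\mathbb Z^2$ are $\delta$-separated in the maximum norm, then

$$\sum_j\Big|\sum_\tau a(\tau)\,\mathrm e(z_j\cdot\tau)\Big|^2\le C(N+\delta^{-1})^2\sum_\tau|a(\tau)|^2 .$$

*Proof of Proposition 5.1.* The group law is $(\tau,\theta)(\tau',\theta')=(\tau+\mathsf R^\theta\tau',\theta+\theta')$, where $\mathsf R=\left(\begin{smallmatrix}0&-1\\1&1\end{smallmatrix}\right)$. Let $r_Q$ be the part of $r$ with spatial frequencies in $Q$, and take

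$$\phi=\sum_{P_Q(r)>0}\frac{r_Q}{\sqrt{P_Q(r)}} .$$

Then $\langle r,\phi\rangle=\sum_Q\sqrt{P_Q(r)}$. By Lemma A.1, it suffices to prove $\|\phi\|_\mu\le C$.

Write $\phi(\tau,\theta)=\sum_k\phi_\theta(k)\,\mathrm e(k\cdot\tau/n)$. There are six headings and $P_Q(\phi)\le1$, so $\sum_{k\in Q}|\phi_\theta(k)|^2\le6$ for all $Q$ and $\theta$. For $b\in L^2(\mu)$, put

$$\beta_{\theta,\theta'}(k)=\mathbb E_{\tau'}\,b(\tau',\theta')\,\mathrm e(k\cdot\mathsf R^\theta\tau'/n).$$

Jensen's inequality in $\theta'$ and Plancherel's theorem in $\tau$ give

$$\big\|\mathbb E_{h\sim\mu}\,\phi(\,\cdot\,h)b(h)\big\|_2^2\le\mathbb E_{\theta,\theta'}\sum_k|\phi_{\theta+\theta'}(k)|^2|\beta_{\theta,\theta'}(k)|^2\le6\,\mathbb E_{\theta,\theta'}\sum_Q\max_{k\in Q}|\beta_{\theta,\theta'}(k)|^2 .$$

Color the $\ell$ cyclically arranged frequency intervals in each coordinate with three colors, so that adjacent intervals differ. This divides the squares into nine classes. Within each class, the maximizing points $k/n$ are $1/\ell$-separated.

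Every power of $\mathsf R$ has entries in $\{0,\pm1\}$, so it maps the step box injectively into a box of side $2\ell$. Applying the large sieve to each class, with coefficients $b/\ell^2$, bounds the last sum over $Q$ by $C\,\mathbb E_{\tau'}|b(\tau',\theta')|^2$. Averaging over $\theta'$ completes the proof. □
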